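# The Visibility Profiles of Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distinct points $u_1,\dots,u_n\in\mathbb R^p$, call
$$V_i=\Big\|\sum_{j\ne i}\frac{u_i-u_j}{\|u_i-u_j\|}\Big\|$$
the visibility of $u_i$. In their study of convex clustering, Chi and Steinerberger showed that some point has $V_i\ge n/2$ and that at least $n/6$ points have $V_i\ge n/4$. We determine, in every dimension $p\ge2$, all distributions that the numbers $V_i/n$ can approach as $n\to\infty$. They are described by two families of inequalities, one coming from the line and one from rotational symmetry. The optimal form of both earlier statements follows: the $k$th smallest visibility is at least
$$\sqrt{\frac{k^2-1}{3}}.$$
This bound is approached by planar sets that are clustered along a binary tree.

## 1 Introduction

Stand at one point of a finite set and add up the unit vectors pointing to all the others. The sum is long when most of the set lies in a common direction, and short when the set surrounds the observer. We call its length the visibility of the point.

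Four points already show how it depends on shape. On a line their visibilities are $1,1,3,3$. At the corners of a square they all equal $1+\sqrt2$. If the square is flattened into a very thin rectangle, they all decrease to $\sqrt5$, which is the root mean square of the values on the line.

Now replace each corner of the thin rectangle by a far closer pair, placed perpendicular to the sum of unit vectors at that corner. All eight visibilities are nearly $\sqrt{21}$, again the root mean square of the collinear values. Nested clusters therefore allow visibility to be moved between points at no cost in the sum of squares.

### 1.1 Which Visibilities Can Occur?

Convex clustering assigns centroids $u_i$ to data $x_i$ by minimizing
$$\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|.\tag{1.1}$$
With unit affinities $w_{ij}=1$ and distinct centroids, $\gamma V_i$ is the strength with which the penalty pulls on $u_i$. Chi and Steinerberger [2] proved their lower bound on the largest visibility in order to force centroids to fuse. They then observed that a fixed fraction of the points must have large visibility, and suggested studying this phenomenon for its own sake.

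Both of their statements constrain the distribution of the numbers $V_i/n$. We ask for all such constraints at once: **which distributions are possible?**

### 1.2 Contributions

Theorem 1 answers this question in each dimension $p\ge2$, and also when the dimension is unrestricted. It rests on Theorem 2, which describes the visibilities of finite centrally symmetric sets up to an additive error of about $2$. Corollary 3 replaces the constants $1/2$ and $1/6$ of [2] by the optimal values $1/\sqrt3$ and $1-\sqrt3/4\approx0.567$. We also obtain sharp bounds on the number of convex clusters meeting a ball and on the probability of a geometric quantile region.

Apart from [2], the closest work is that of Mouchet [8] on bosonic ground states. He showed that the sum of the cosines of all angles spanned by $n$ points is smallest on a line. This is equivalent to $\sum_iV_i^2\ge(n^3-n)/3$, and we reuse his argument in Lemma 4. Our lower condition localizes his inequality to subsets. It has the form of Landau's condition for the scores of a tournament [6].

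Our upper condition is related to the cohesive measures of Dunlap and Mourrat [3], whose computation for the sphere involves the constant $c_p$ below. Our main contribution is that these two conditions together are sufficient.

In statistics, the average of the unit vectors is called the spatial rank [7], and its inverse map gives the geometric quantiles [1]. The probability of a geometric quantile region depends on the underlying law, a drawback discussed by Hallin and Konen [4]. Singha, Kratz and Vadlamani [10] compare these regions with halfspace depth regions. We know of no earlier determination of the range of this probability.

### 1.3 Outline

Section 2 states the main results, and Section 3 presents three geometric lemmas. Section 4 contains the proofs. Section 5 gives applications, and Section 6 lists some remaining questions. Corollary 3 is proved in the Appendix.

## 2 Setup and Overview of Main Result

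### 2.1 Visibility Profile

Write $\operatorname{sgn}x=x/\|x\|$ for $x\neq0$. For distinct points $u=(u_1,\dots,u_n)$ and arbitrary points $y=(y_1,\dots,y_n)$, put
$$g_i(u)=\sum_{j\ne i}\operatorname{sgn}(u_i-u_j),\qquad V_i=\|g_i(u)\|,\qquad J(y)=\sum_{i<j}\|y_i-y_j\|.$$
Grouping terms in pairs gives
$$\sum_i\langle g_i(u),y_i\rangle=\sum_{i<j}\langle \operatorname{sgn}(u_i-u_j),y_i-y_j\rangle\le J(y),\tag{2.1}$$
with equality when $y=u$.

Let $V_{(1)}\le\dots\le V_{(n)}$ be the sorted visibilities. The *profile* of $u$ is the step function on $(0,1)$ that equals $V_{(k)}/n$ between $(k-1)/n$ and $k/n$.

A function $q$ is *attainable in dimension $p$* if it is the $L^1$ limit of profiles of subsets of $\mathbb R^p$ whose sizes tend to infinity. For $p=\infty$, each set may lie in a Euclidean space of any dimension.

### 2.2 Spherical Kernel

Let $\Theta,\Theta'$ be independent and uniform on the unit sphere of $\mathbb R^p$. For $a,b\ge0$ define
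$$\kappa_p(a,b)=\mathbb E\|a\Theta-b\Theta'\|,\qquad \kappa_\infty(a,b)=\sqrt{a^2+b^2},\qquad c_p=\tfrac12\kappa_p(1,1).$$
Thus $c_2=2/\pi$, $c_3=2/3$ and $c_\infty=1/\sqrt2$. Each kernel is convex and positively homogeneous. For $a,b\in[0,1]$,
$$0\le\kappa_\infty(a,b)-\kappa_p(a,b)\le\mathbb E\sqrt{2|\langle\Theta,\Theta'\rangle|}\le\sqrt2\,p^{-1/4}.\tag{2.2}$$
The outer inequalities follow from Jensen's inequality, and the middle one from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

### 2.3 Main Result

**Theorem 1.** *Let $2\le p\le\infty$. A nondecreasing function $q:(0,1)\to[0,1]$ is attainable in dimension $p$ if and only if*
$$\int_0^tq(s)^2\,ds\ge\frac{t^3}{3}\qquad\text{for all }t\in[0,1],\tag{L}$$
*and, for all measurable $\varphi:(0,1)\to[0,1]$,*
$$\int_0^1q(s)\varphi(s)\,ds\le\frac12\int_0^1\!\!\int_0^1\kappa_p(\varphi(s),\varphi(t))\,ds\,dt.\tag{U}$$

The finite version concerns *symmetric sets*, which consist of $2N$ distinct points $\pm u_1,\dots,\pm u_N$. Here $V_i$ denotes the common visibility of $u_i$ and $-u_i$. Given numbers $r_i\ge0$ and unit vectors $\theta_i$, set
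$$\Delta(r,\theta)=\max_{\varphi\in[0,1]^N}\Big\{\sum_{i=1}^N\varphi_ir_i-\frac12J(\pm\varphi\theta)\Big\}\ \ge 0,$$
where $\pm\varphi\theta$ is the list of the $2N$ points $\pm\varphi_i\theta_i$.

**Theorem 2.** *Let $2\le p<\infty$ and $r_1,\dots,r_N\ge0$. Consider the condition*
$$\sum_{i\in A}r_i^2\ge\frac{4|A|^3-|A|}{3}\qquad\text{for all }A\subset\{1,\dots,N\}.\tag{2.3}$$

*(a) If the $r_i$ are the visibilities of a symmetric set in $\mathbb R^p$, then (2.3) holds and $\Delta(r,\theta)=0$ for some unit vectors $\theta_i\in\mathbb R^p$.*

*(b) If (2.3) holds, then for any unit vectors $\theta_i\in\mathbb R^p$ and any $\varepsilon>0$ there is a symmetric set in $\mathbb R^p$ with*
$$\sum_{i=1}^N\big(|V_i-r_i|-2\big)_+\le\Delta(r,\theta)+\varepsilon.$$

In particular, the necessary conditions in (a) suffice to prescribe every visibility to within $2+\varepsilon$, however large $N$ is. For a single order statistic we have the following.

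**Corollary 3.** *For $n$ distinct points in $\mathbb R^p$, $p\ge2$, and $1\le k\le n$,*
$$\sqrt{\frac{k^2-1}{3}}\le V_{(k)}\le k-1+c_p(n-k+1).$$
*The left side is the infimum of $V_{(k)}$ whenever $k$ and $n$ are even. The right side is its supremum up to $o(n)$. For $t>0$, more than $(1-\sqrt3\,t)n-1$ points have visibility at least $tn$.*

**Remarks.**

1. A constant $q\equiv c$ is attainable exactly when $1/\sqrt3\le c\le c_p$. Indeed, (L) reduces to the first inequality. Taking $\varphi\equiv1$ in (U) gives the second, which in turn implies (U) by Jensen's inequality.

2. Condition (L) does not involve the dimension, and is an equality for the collinear profile $q(s)=s$. Condition (U) refers to the rotationally invariant law with radial quantile function $q$. It is the first-order test, against radial perturbations, for convex clustering with $\gamma n=1$ to fuse a sample from this law completely in the limit.

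3. The lemma of [2] also places its point on the boundary of the convex hull. We make no claim about location.

## 3 Three Geometric Lemmas

The first two lemmas supply the necessary conditions.

**Lemma 4.** *Let $u_1,\dots,u_k$ be distinct, and suppose that $\langle h_i-h_j,u_i-u_j\rangle\ge0$ for all $i,j$. Then*
$$\sum_{i=1}^k\|g_i(u)+h_i\|^2\ge\frac{k^3-k}{3}.$$
*In particular, the squared visibilities of any $k$ points of a finite set sum to at least $(k^3-k)/3$.*

**Lemma 5.** *For $n$ distinct points in $\mathbb R^p$ and numbers $\varphi_i\ge0$,*
$$\sum_{i=1}^n\varphi_iV_i\le\frac12\sum_{i,j=1}^n\kappa_p(\varphi_i,\varphi_j).$$

The third lemma generalizes the thin rectangle. Consider a tiny cluster of $k$ points, to each of which the rest of the set contributes the same vector $G$. If the cluster lies along a unit vector $e$, its squared visibilities are
$$\lambda_i(G,e)=\|G+(2i-k-1)e\|^2,\qquad 1\le i\le k.$$
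A nested cluster can realize any more even distribution of the same total.

**Lemma 6.** *Let $p\ge2$, let $G,e\in\mathbb R^p$ with $\|e\|=1$, and let $a_1\le\dots\le a_k$ satisfy*
$$\sum_{i\le j}a_i\ge\sum_{i\le j}\lambda_i(G,e)\quad\text{for all }j\le k,\quad\text{with equality for }j=k.\tag{3.1}$$
*For every $\eta>0$ there are distinct $v_1,\dots,v_k\in\mathbb R^p$ such that $\big|\|G+g_i(v)\|-\sqrt{a_i}\big|<\eta$ for all $i$.*

## 4 Proofs

### 4.1 Geometric Lemmas

*Proof of Lemma 4.* The angles of a triangle, degenerate or not, satisfy
$$\cos A+\cos B+\cos C=1+4\sin\tfrac A2\sin\tfrac B2\sin\tfrac C2\ge1.$$
Expanding the squares and collecting terms by triangles, as in [8], gives
$$\sum_i\|g_i(u)\|^2\ge k(k-1)+2\binom k3=\frac{k^3-k}{3}.$$
The identity in (2.1) shows that $\sum_i\langle g_i(u),h_i\rangle\ge0$, and the first claim follows.

For the second, let $h_i=\sum_y\operatorname{sgn}(u_i-y)$, where $y$ runs over the points other than the chosen $k$. This is the gradient at $u_i$ of the convex function $\sum_y\|\cdot-y\|$, so the hypothesis holds. ∎

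*Proof of Lemma 5.* Choose unit vectors $\theta_i$ with $g_i(u)=V_i\theta_i$, and put $y_i=\varphi_i\theta_i$. By (2.1), $\sum_i\varphi_iV_i\le J(y)$.

Euclidean distance has negative type [9]: any two lists $y,z$ of $n$ points satisfy
$$\sum_{i,j}\|y_i-z_j\|\ge J(y)+J(z).$$
Take $z_j=Oy_j$ and average over the orthogonal group. The result is $\sum_{i,j}\kappa_p(\varphi_i,\varphi_j)\ge2J(y)$. ∎

*Proof of Lemma 6.* We use induction on $k$. For $k=1$ we have $a_1=\|G\|^2$, and any point will do. For $k\ge2$, the right side of (3.1) is
$$P_j(e)=j\|G\|^2-2j(k-j)\langle G,e\rangle+\sum_{i\le j}(2i-k-1)^2.$$
In particular, $P_k=k\|G\|^2+(k^3-k)/3$ does not depend on $e$. If $e^*$ is a unit vector with $\langle G,e^*\rangle=-\|G\|$, then
$$P_1(e^*)=(\|G\|+k-1)^2\ge P_k/k\ge a_1.$$

Move $e$ continuously along the sphere towards $e^*$. By the last display, there is a first position $e'$ at which (3.1) is an equality for some $j<k$. All the inequalities (3.1) still hold there. Set
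$$G^-=G-(k-j)e',\qquad G^+=G+je'.$$
The collinear values of a $j$-point cluster with data $(G^-,e')$ are the first $j$ of the numbers $\lambda_i(G,e')$. Those of a $(k-j)$-point cluster with data $(G^+,e')$ are the remaining ones. Hence $(a_1,\dots,a_j)$ and $(a_{j+1},\dots,a_k)$ satisfy the hypothesis with $G^-$ and $G^+$, respectively.

Let $v^-$ and $v^+$ be the configurations given by induction, and form the union of $\delta v^-$ and $e'+\delta v^+$. As $\delta\downarrow0$, the contribution of the second part to each point of the first tends to $-(k-j)e'$. The contribution of the first part to each point of the second tends to $je'$. A small $\delta$ completes the induction. ∎

### 4.2 Finite Theorem

Part (a) of Theorem 2 is immediate. Lemma 4, applied to the points $\pm u_i$ with $i\in A$, gives (2.3). If $g_i=r_i\theta_i$, then (2.1) with $y=\pm\varphi\theta$ gives $\Delta(r,\theta)=0$.

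**Outline of part (b).** We confine the $i$th point to a track that starts along a common axis and then leaves it in direction $\theta_i$. Near the origin the configuration is collinear, and (2.3) prevents the visibilities from being too large. Far away the tracks resemble rays, and $\Delta$ limits how much too small the visibilities can be. A fixed point theorem balances the two effects. Points can collide only on the axis, where Lemma 6 separates them.

*Proof of part (b).*

**Step 1: the tracks.** Choose a unit vector $e$ parallel to no $\theta_i$. Changing the sign of a $\theta_i$ does not affect $\Delta=\Delta(r,\theta)$, so we may assume that the angle $\alpha_i$ between $e$ and $\theta_i$ lies in $(0,\pi/2]$. Relabel so that $\alpha_1\ge\dots\ge\alpha_N$. Put $b_i=i/N$ and
$$\Gamma_i(t)=\begin{cases}te,&0\le t\le b_i,\\ b_ie+(t-b_i)\theta_i,&t\ge b_i.\end{cases}$$
Then
$$\|\Gamma_i(t)\|\le t,\qquad\|\Gamma_i(t)-t\theta_i\|\le2.\tag{4.1}$$

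The point of track $i$ at distance $d>0$ from the axis $\mathbb Re$ has $e$-coordinate $b_i+d\cot\alpha_i$, which is strictly increasing in $i$. Different tracks therefore meet only on the axis. Since $\langle\Gamma_i(t),e\rangle>0$ for $t>0$, the tracks meet their negatives only at the origin.

**Step 2: a fixed point.** Fix $T>1$. Let $D$ be the dense subset of $Q=[0,T]^N$ on which all coordinates are positive and distinct. For $s\in D$ the points $\pm\Gamma_i(s_i)$ form a symmetric set. Let $f(s)\in B=[0,4N^2]^N$ be its vector of squared visibilities.

For $s\in Q$, let $\Lambda(s)$ be the set of all limits of $f$ along sequences in $D$ tending to $s$. Let $\Phi(s)$ be the convex hull of $\Lambda(s)$. These sets are nonempty. The graph of $\Lambda$ is the closure of the graph of $f$, so it is compact. By Carathéodory's theorem, the graph of $\Phi$ is compact too.

Kakutani's theorem [5] states that a set-valued self-map of a compact convex set in Euclidean space has a fixed point if it has a closed graph and nonempty convex values. Apply it on $Q\times B$ to
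$$(s,a)\longmapsto\{\pi(s+r^2-a)\}\times\Phi(s),$$
where $r^2=(r_i^2)_i$ and $\pi$ truncates each coordinate to $[0,T]$. We obtain $s\in Q$ and $a\in\Phi(s)$ such that
$$a_i\ge r_i^2\ \text{ if }s_i=0,\qquad a_i=r_i^2\ \text{ if }0<s_i<T,\qquad a_i\le r_i^2\ \text{ if }s_i=T.\tag{4.2}$$
Fix this pair and write $y_i=\Gamma_i(s_i)$.

**Step 3: the collisions.** Call $i$ *free* if $s_i>b_i$. In that case $y_i$ differs from the other $2N-1$ points of the list $\pm y$. Thus $f_i$ has a limit at $s$, and $\sqrt{a_i}$ is the visibility of $y_i$ with the other points counted with multiplicity.

The remaining indices form *piles* $C=\{i:s_i=x\le b_i\}$, one for each occupied position $xe$. A pile has at most one index with $b_i=x$, which we call *branching*. A pile at $x=0$ has none. Let $C'$ consist of the non-branching indices of $C$, put $k=|C'|$, and define
$$G=|C|\,e+\sum_{j\notin C}\big[\operatorname{sgn}(xe-y_j)+\operatorname{sgn}(xe+y_j)\big].$$
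The $e$-component of each bracket is the derivative at $t=x\ge0$ of the even convex function $\|te-y_j\|+\|te+y_j\|$. It is therefore nonnegative. Hence $\langle G,e\rangle\ge k$, and
$$\lambda_1(G,e)\le\dots\le\lambda_k(G,e).\tag{4.3}$$

Let $s'\in D$ tend to $s$. The points indexed by $C'$ eventually lie on the positive axis in some order. The negatives of the points of $C$ contribute $|C|e+o(1)$ to each point of $C$. For $x>0$ this follows from continuity, and for $x=0$ it holds because all these points are on the axis.

Consequently, every element of $\Lambda(s)$ has coordinates
$$\|G+(2\sigma(i)-k-1)e+z_i\|^2,\qquad i\in C',$$
where $\sigma:C'\to\{1,\dots,k\}$ is a bijection. The vector $z_i$ comes from the branching point. It has norm at most $1$ and is absent if there is no such point. The coordinate of a branching index has the form $\|G+z\|^2$ with $\|z\|\le k$.

Write $a$ as a convex combination of elements of $\Lambda(s)$. For $i\in C'$, let $\tilde a_i$ be the same combination with every $z_i$ deleted. Minkowski's inequality gives
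$$\big|\sqrt{a_i}-\sqrt{\tilde a_i}\big|\le1\quad(i\in C'),\qquad\big|\sqrt{a_i}-\|G\|\big|\le k\quad(i\text{ branching}).\tag{4.4}$$
The vector $(\tilde a_i)_{i\in C'}$ is a convex combination of permutations of the list (4.3). After sorting, it therefore satisfies (3.1).

**Step 4: the ends of the tracks.** The indices with $s_i=0$, if any, form a pile $C$ with $G=ke$ and no branching index. By Step 3 and (2.3),
$$\sum_{i\in C}a_i=\sum_{j=1}^k(2j-1)^2=\frac{4k^3-k}{3}\le\sum_{i\in C}r_i^2.$$
Together with (4.2), this forces $a_i=r_i^2$ on $C$. Thus $\sqrt{a_i}\le r_i$ for all $i$, with equality unless $s_i=T$.

For $s'\in D$, the bounds (4.1) and the equality case of (2.1) give
$$J(\pm s'\theta)-8N^2\le J\big(\pm\Gamma_1(s_1'),\dots,\pm\Gamma_N(s_N')\big)\le2\sum_is_i'\sqrt{f_i(s')}.$$
The resulting inequality passes to limits as $s'\to s$. Since the square root is concave, it also passes to convex combinations. Using the definition of $\Delta$ with $\varphi=s/T$, we get
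$$\sum_is_i\sqrt{a_i}\ge\tfrac12J(\pm s\theta)-4N^2\ge\sum_is_ir_i-T\Delta-4N^2.$$
Only indices with $s_i=T$ contribute to $\sum_i s_i(r_i-\sqrt{a_i})$. Therefore
$$\sum_i\big|r_i-\sqrt{a_i}\big|\le\Delta+\frac{4N^2}{T}.\tag{4.5}$$

**Step 5: separating the piles.** Fix $\eta>0$, and leave each free point at $y_i$. For each pile with $k\ge1$, Lemma 6 gives distinct points $v_i$, $i\in C'$, with
$$\big|\|G+g_i(v)\|-\sqrt{\tilde a_i}\big|<\eta.$$
Put $u_i=xe+\delta^2v_i$ if $x>0$, and $u_i=\delta e+\delta^2v_i$ if $x=0$.

If a pile has a branching index $i$, choose a unit vector $\omega$ with $\|G+k\omega\|=\sqrt{a_i}$. Such a vector exists by (4.4), because $\|G\|\ge k$ and the sphere is connected. Put $u_i=xe+\delta\omega$.

For small $\delta>0$ the points $\pm u_i$ are distinct. As $\delta\downarrow0$, the visibility of a free or branching point tends to $\sqrt{a_i}$. For $i\in C'$ it tends to $\|G+g_i(v)-\omega\|$, with $\omega$ omitted if the pile has no branching index. By (4.4), this limit is within $2+\eta$ of $\sqrt{a_i}$.

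For small $\delta$, (4.5) now yields
$$\sum_i\big(|V_i-r_i|-2\big)_+\le\Delta+\frac{4N^2}{T}+2N\eta.$$
It remains to take $T$ large and $\eta$ small. ∎

### 4.3 Main Theorem

*Proof of necessity.* Let $q_u$ be the profile of $n$ points. Lemma 4 gives
$$\int_0^{k/n}q_u^2\ge\frac{k^3-k}{3n^3}.$$
Profiles take values in $[0,1]$, so this yields (L) in the limit.

Given $\varphi$, apply Lemma 5 to its averages over the $n$ steps of $q_u$. Since $\kappa_p$ is convex, Jensen's inequality shows that $q_u$ satisfies (U). This also passes to the limit. For $p=\infty$, use (2.2) in addition. ∎

*Proof of sufficiency.* Let $p$ be finite. Suppose that $q$ satisfies (L), and satisfies (U) with a constant $\zeta\ge0$ added to the right side. We construct arbitrarily large sets in $\mathbb R^p$ whose profiles are within $\zeta+o(1)$ of $q$. Taking $\zeta=0$ then settles finite $p$. The case $p=\infty$ follows from (2.2) by letting the dimension grow.

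**The targets.** Divide $(0,1)$ into consecutive intervals $I_1,\dots,I_m$ of equal length. Let $\rho_j$ be the root mean square of $q$ on $I_j$, and let $q_m=\rho_j$ on $I_j$. Since $q$ is nondecreasing, so is $q_m$, and $\|q_m-q\|_1\le1/m$.

The function $t\mapsto\int_0^tq_m^2$ is a piecewise linear interpolant of the convex function $t\mapsto\int_0^tq^2$. It lies above that function, so $q_m$ satisfies (L).

Put $N=m^2$ and $r_{jl}=2N\rho_j$ for $1\le j,l\le m$. The $k$ smallest of these numbers have sum of squares
$$4N^3\int_0^{k/N}q_m^2\ge\frac{4k^3}{3},$$
so (2.3) holds.

**The directions.** Partition the sphere into $m$ cells of equal measure, and choose a point $\theta_l$ in the $l$th cell. Let $\ell(\vartheta)$ be the index of the cell containing $\vartheta$. We can arrange that
$$\eta_m=\mathbb E\|\Theta-\theta_{\ell(\Theta)}\|\longrightarrow0.$$
Indeed, start from a partition into $M$ sets of diameter at most $d$. Cut as many cells as possible out of each, and pool the remainders to form the other cells. This gives $\eta_m\le d+2M/m$. Set $\theta_{jl}=\theta_l$.

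**The bound on $\Delta$.** Let $\varphi\in[0,1]^{m\times m}$. Let $\bar\varphi$ be the step function equal on $I_j$ to $\bar\varphi_j=m^{-1}\sum_l\varphi_{jl}$. Then
$$\sum_{j,l}\varphi_{jl}r_{jl}=2N^2\int q_m\bar\varphi\le2N^2\Big(\int q\bar\varphi+\frac1m\Big).\tag{4.6}$$

Take $j$ uniform in $\{1,\dots,m\}$, a uniform sign $\xi$, and $\Theta$, all independent. Primes will denote independent copies. For an orthogonal matrix $O$, put
$$W_O=\xi\,\varphi_{j,\ell(O\Theta)}\,\Theta.$$
The vector $\xi\varphi_{j,\ell(\Theta)}\theta_{\ell(\Theta)}$ is a uniformly chosen entry of the list $\pm\varphi\theta$, and its mean distance from $W_{\rm Id}$ is at most $\eta_m$. Thus
$$\tfrac12J(\pm\varphi\theta)\ge N^2\big(\mathbb E\|W_{\rm Id}-W_{\rm Id}'\|-2\eta_m\big).$$

Since $OW_O$ has the law of $W_{\rm Id}$, the quantity $\mathbb E\|W_O-W_O'\|$ does not depend on $O$. The average of $W_O$ over the orthogonal group is $\xi\bar\varphi_j\Theta$. By convexity of the norm and our hypothesis,
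$$\mathbb E\|W_{\rm Id}-W_{\rm Id}'\|\ge\iint\kappa_p(\bar\varphi(s),\bar\varphi(t))\,ds\,dt\ge2\int q\bar\varphi-2\zeta.$$
Comparing with (4.6) gives
$$\Delta(r,\theta)\le2N^2\Big(\zeta+\eta_m+\frac1m\Big).$$

**Conclusion.** Theorem 2(b) with $\varepsilon=1$ provides a symmetric set $u$ of $2N$ points. Sorting two lists does not increase their $\ell^1$ distance, so
$$\|q_u-q\|_1\le\frac1m+\frac1{2N^2}\sum_{j,l}|V_{jl}-r_{jl}|\le\frac1m+\frac{2N+\Delta(r,\theta)+1}{2N^2}\le\zeta+o(1).\qquad∎$$

## 5 Extensions of the Main Theorem

### 5.1 Convex Clustering

With unit affinities, distinct centroids $u$ minimize (1.1) exactly when $x_i=u_i+\gamma g_i(u)$ for all $i$. Theorem 1 therefore describes all limiting distributions of the normalized shrinkage $\|x_i-u_i\|/(\gamma n)$ before the first fusion. The lower condition also applies along the rest of the solution path.

**Proposition 7.** *For unit affinities and any $\gamma>0$, the data points in a ball of radius $R$ belong to at most*
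$$\sqrt{1+3R^2/\gamma^2}$$
*different clusters. For every even $k$ and every $R>\gamma\sqrt{(k^2-1)/3}$, some planar data set in a ball of radius $R$ has $k$ clusters.*

*Proof.* Let the ball have center $c$, and let $A$ index $k$ of its data points with distinct centroids. Optimality gives $x_i-u_i=\gamma\sum_{l\neq i}z_{il}$, where $z_{il}$ is a subgradient of the norm at $u_i-u_l$. Writing $u_A=(u_i)_{i\in A}$, we have for $i\in A$
$$\frac{x_i-c}{\gamma}=g_i(u_A)+h_i,\qquad h_i=\frac{u_i-c}{\gamma}+\sum_{l\notin A}z_{il}.$$
Subgradients of a convex function are monotone, so Lemma 4 applies and gives $kR^2/\gamma^2\ge(k^3-k)/3$.

For the second claim, take a nearly extremal planar set $u$ from Corollary 3 with $n=k$. The data $x_i=\delta u_i+\gamma g_i(u)$ have centroids $\delta u_i$, and satisfy $\|x_i\|\le R$ for small $\delta$. ∎

The same proof bounds the number of clusters within a first-level folder under the tree affinities of [2]. Members of such a folder have mutual affinity $1$, and every other point has the same affinity to all of them.

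### 5.2 Geometric Quantiles

For a nonatomic probability measure $\mu$ on $\mathbb R^p$, $p\ge2$, the spatial rank is
$$F(x)=\int\operatorname{sgn}(x-y)\,d\mu(y).$$
Let $q_\mu$ be the quantile function of $\|F(X)\|$ for $X\sim\mu$.

**Proposition 8.** *The $L^1$ closure of the functions $q_\mu$ consists exactly of the nondecreasing $q:(0,1)\to[0,1]$ satisfying (L) and (U). For $0<t<1$,*
$$\Big(\frac{t-c_p}{1-c_p}\Big)_+\le\mu\{\|F\|\le t\}\le\min\{1,\sqrt3\,t\},$$
*and neither bound can be improved.*

*Proof.* For an independent sample $X_1,\dots,X_n$ from $\mu$,
$$\mathbb E\Big\|\frac{g_i(X)}{n-1}-F(X_i)\Big\|^2\le\frac1{n-1}.$$
Together with the law of large numbers, this shows that the sample profile converges in probability to $q_\mu$ in $L^1$. Hence $q_\mu$ is attainable.

Conversely, given $n$ distinct points, spread mass $1/n$ uniformly over a sufficiently small ball around each. On the $i$th ball, $\|F\|$ is within $2/n$ of $V_i/n$. The first claim now follows from Theorem 1.

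Corollary 3 gives $s/\sqrt3\le q_\mu(s)\le c_p+(1-c_p)s$ for almost every $s$, and inverting these inequalities gives the bounds. Spreading out the nearly extremal sets of that corollary shows that they are sharp. ∎

### 5.3 The Largest Sum of Cosines

Mouchet [8] conjectured from numerical evidence that the maximal sum of the cosines of all angles spanned by $n$ points in $\mathbb R^3$ is $(2/9+o(1))n^3$. (For a counterexample to a conjectured exact value at $n=8$, see [11].) The asymptotic conjecture follows quickly from (2.1).

The sum equals $\frac12(S-n(n-1))$, where $S=\sum_iV_i^2$. For real numbers $z_1\le\dots\le z_n$,
$$\sum_{i<j}|z_i-z_j|=\sum_i(2i-n-1)z_i\le\Big(\frac{n^3-n}{3}\sum_iz_i^2\Big)^{1/2}.$$
In $\mathbb R^3$ we have $\|x\|=2\,\mathbb E|\langle x,\Theta\rangle|$ and $\|x\|^2=3\,\mathbb E\langle x,\Theta\rangle^2$. Apply the last display to the sorted numbers $\langle g_i(u),\Theta\rangle$ and average over $\Theta$. Then (2.1) gives
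$$S\le J(g(u))\le2\sqrt{\frac{n^3-n}{3}\cdot\frac S3},\qquad\text{that is,}\qquad S\le\frac49(n^3-n).$$
The constant profile $2/3$ is attainable in $\mathbb R^3$, so this bound is asymptotically sharp.

## 6 Discussion

Up to lower-order terms, there are only two obstructions to prescribing visibilities. No subset can have a smaller mean square visibility than it would have alone on a line. No weighted average can exceed what rotational symmetry permits. Trees enter because they redistribute visibility while keeping the sum of squares at its minimum. An estimate designed for recovering trees thus has trees as near-extremizers.

Two questions remain. The additive $2$ in Theorem 2 comes only from the branching points, and we do not know whether it can be removed. Also, the tree recovery argument of [2] is extended there to arbitrary norms, whereas Lemma 4 relies on the inner product. It would be interesting to know what replaces (L) in other normed spaces.

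## Appendix: Proof of Corollary 3

Lemma 4, applied to the $k$ least visible points, gives $kV_{(k)}^2\ge(k^3-k)/3$. If exactly $k\ge1$ points have visibility below $tn$, it follows that $k^2<3t^2n^2+1$. Hence $k<\sqrt3\,tn+1$.

For the upper bound, put $l=n-k+1$. Apply Lemma 5 with $\varphi_i=1$ on the $l$ most visible points and $\varphi_i=0$ elsewhere. This gives
$$lV_{(k)}\le c_pl^2+l(k-1).$$

To see that the lower bound is sharp, let $k=2j$ and let $n$ be even. Apply Lemma 6 to $j$ points with $G=je$. The collinear values are $1^2,3^2,\dots,(2j-1)^2$, and we take every $a_i$ equal to their mean $(k^2-1)/3$. Form the $k$ points $\pm(e+\delta v_i)$, and add $(n-k)/2$ pairs $\pm2e,\pm3e,\dots$. As $\delta\downarrow0$, the contribution of each added pair to the first $k$ points tends to zero. Their visibilities can therefore all be made arbitrarily close to $\sqrt{(k^2-1)/3}$.

To see that the upper bound is sharp, take $l$ independent uniform points $\theta_i$ on the unit sphere, and $k-1$ points very near the origin. For $i\neq j$, the quantity
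$$\langle\operatorname{sgn}(\theta_i-\theta_j),\theta_i\rangle=\tfrac12\|\theta_i-\theta_j\|$$
lies in $[0,1]$ and has mean $c_p$ given $\theta_i$. By Hoeffding's inequality and a union bound, with positive probability all $l$ points on the sphere have visibility at least $k-1+c_pl-O(\sqrt{n\log n})$. The same lower bound then holds for $V_{(k)}$. ∎
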